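# When Does Downsampling Help Regularized LDA? Sharp Limits and Exact Regularization Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label shift, one may train on an imbalanced sample or first discard the surplus of the majority class. Cheng, Chen, Liu, Zhao and Liao showed that the better choice for high-dimensional linear discriminant analysis undergoes a phase transition, and that strong regularization removes it. Their regularized analysis covers the identity covariance and an infinitesimal imbalance. We determine how far this conclusion extends. For every pair of class ratios and every signal-to-noise ratio, we find the exact ridge penalty above which the larger sample is at least as good for all covariances. No fixed penalty makes the error monotone in the class ratio for all covariances. For signal-to-noise ratios up to 32, we also determine, up to closure, all attainable pairs of errors with and without downsampling. In this range, downsampling to a balanced sample never helps if and only if the penalty is at least $1+\sqrt2$ times the bound on the covariance norm.

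## 1 Introduction

Training sets often contain far more examples of one class than of the other, while both classes matter equally at test time. Downsampling the majority class is a standard response to this form of label shift. It repairs the decision threshold, but it also changes the fitted direction. Since the threshold can be repaired without discarding data, the real question is whether the discarded examples would have improved the direction.

Cheng et al. [4] study Fisher's linear discriminant analysis (LDA) when the dimension $p$ is proportional to the class sizes $n_0,n_1$. They find that the effect of raising $n_1/n_0$ above one changes sign as $p/n_0$ varies. They also show, with computer algebra, that this phase transition disappears under a strong ridge penalty $\lambda$.

That argument examines only the derivative at $n_1=n_0$. Moreover, their regularized error formula is stated for a general covariance $\Sigma$, but its proof whitens the data without transforming the ridge term. It is therefore the formula for $\Sigma=I$.

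In this paper, we allow any covariance and any imbalance. We normalize $\|\Sigma\|\le1$, so $\lambda$ is measured in units of a bound on the largest variance.

**Our contributions.** We prove three guarantees for regularized LDA with a corrected threshold, each with matching examples.

- *Largest gain and largest loss.* Let $\mathcal E$ be the squared tangent of the angle between the fitted direction and the Bayes direction, and let $K=1+1/\lambda$. For signal-to-noise ratios up to 32, keeping the majority data multiplies $\mathcal E$ by a factor between $1/(2K^2)$ and $\max\{1,K^2/2\}$. Every factor in this range is approached at every error level.
- *Exact threshold at finite imbalance.* For all ratios $1\le r<r'$ and every signal strength, we find the smallest penalty at which ratio $r'$ is never worse than ratio $r$. Below it, no problem-independent change of penalty restores the guarantee.
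- *Exact threshold for the phase transition.* We find the smallest penalty at which the error is locally nonincreasing at ratio $r$ for all problems. It is at least $(2r-1)^2/(8r)$. Thus the conclusion of [4] extends to all covariances at $r=1$, but cannot hold uniformly in $r$.

**Related work.** The limiting error of regularized LDA was computed by Dobriban and Wager [5] for random means, and by Wang and Jiang [15] and Elkhalil et al. [6] for deterministic means. We take the error formula and the bias correction from [15], in the parametrization used by Bach [1]. Our contribution is to solve the extremal problems over all spectra and signal directions. We know of no earlier sharp comparison of this kind.

Chatterji et al. [3] prove that undersampling attains minimax rates in nonparametric models. Loffredo et al. [9] and Lyu et al. [10] study rebalancing for other high-dimensional linear classifiers. Non-monotone learning curves are surveyed in [14]. Nakkiran et al. [11] and Patil and Du [12] obtain monotonicity for optimally tuned ridge regression.

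Our examples use the known fact that many low-variance directions act as an additional ridge penalty [2, 8]; see [13] for classification. Our reduction of a spectrum to one atom is an elementary instance of the Markov–Krein method [7].

Section 2 introduces the classifier. Section 3 compares downsampling with imbalanced training, and Section 4 gives the regularization thresholds. Section 5 contains the main proofs, and Section 6 concludes. The remaining proofs are in the appendices.

**Notation.** We write $\|x\|_\Sigma^2=x^\top\Sigma x$ and $x_+=\max\{x,0\}$. The standard normal distribution function is $\Phi$, and $\delta_\sigma$ is the point mass at $\sigma$.

## 2 Binary Classification using Regularized LDA

We observe $n_\ell$ independent samples from $\mathcal N(\mu_\ell,\Sigma)$ for $\ell=0,1$. The Bayes direction is $\beta^*=\Sigma^{-1}(\mu_0-\mu_1)$, and the signal-to-noise ratio (SNR) is $\Delta^2=\|\beta^*\|_\Sigma^2$. Let $\hat\mu_\ell$ be the sample means and $\hat\Sigma$ the pooled covariance, with divisor $n_0+n_1-2$. For $\lambda>0$, set

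$$\hat\alpha=\frac{\hat\mu_0+\hat\mu_1}2,\qquad \hat\beta=(\hat\Sigma+\lambda I)^{-1}(\hat\mu_0-\hat\mu_1).$$

The classifier predicts class 0 when $\hat\beta^\top(x-\hat\alpha)>b$. Its error on balanced test data is

$$\tfrac12\Phi(-\hat\theta/2+\hat\tau)+\tfrac12\Phi(-\hat\theta/2-\hat\tau),\tag{1}$$

where

$$\hat\theta=\frac{\hat\beta^\top(\mu_0-\mu_1)}{\|\hat\beta\|_\Sigma},\qquad \hat\tau=\frac{b+\hat\beta^\top\big(\hat\alpha-(\mu_0+\mu_1)/2\big)}{\|\hat\beta\|_\Sigma}.$$

For $\hat\theta>0$, the error is smallest at $\hat\tau=0$. The ROC curve depends only on $\hat\theta$. Hence a comparison of $\hat\theta$ also orders the errors at the best threshold under any test priors.

## 3 Downsampling under Label Shift

### 3.1 Error Analysis

**Assumption 1.** As $p\to\infty$, we have $p/n_0\to\gamma_0\in(0,\infty)$ and $n_1/n_0\to r\in[1,\infty)$, with $\Delta>0$ fixed. The eigenvalues $\sigma_i$ of $\Sigma$ lie in a fixed compact subset of $(0,1]$. With $e_i$ the corresponding orthonormal eigenvectors, the following weak limits exist:

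$$\frac1p\sum_i\delta_{\sigma_i}\to H,\qquad \sum_i\frac{(e_i^\top(\mu_0-\mu_1))^2}{\sigma_i}\,\delta_{\sigma_i}\to G.$$

We call $(H,G,\gamma_0)$ a *problem*. The measure $G$ has mass $\Delta^2$, and "every problem" always means every problem with the given SNR. Our examples have finitely many atoms. They are realized by diagonal covariances, with one coordinate reserved for each atom of $G$. Downsampling replaces $r$ by 1 and leaves the problem unchanged.

For $\kappa>0$ and $k=1,2$, define

$$u_\kappa(\sigma)=\frac{\sigma}{\sigma+\kappa},\qquad h_k=\int u_\kappa^k\,dH,\qquad g_k=\int u_\kappa^k\,dG.$$

Let $\gamma=\gamma_0/(1+r)$. The *effective penalty* $\kappa>\lambda$ is the unique solution of

$$1-\lambda/\kappa=\gamma h_1(\kappa).\tag{2}$$

It is smooth and strictly decreasing in $r$. Put $D=\gamma h_2$ and $w=(1+r)^2/r$. The next lemma restates the result of [15].

**Lemma 2.** Under Assumption 1, $\hat\theta\to\theta>0$ in probability, where

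$$\theta^2=\frac{(1-D)\,g_1^2}{g_2+wD}.\tag{3}$$

For $b=\ln(n_1/n_0)$, the offset $\hat\tau$ converges in probability to a smooth function of $r$ that vanishes at $r=1$.

The data-driven bias correction of [15, Proposition 3.2] attains the limiting error $\Phi(-\theta/2)$. We write this error as

$$\mathcal R(r)=\Phi\Big(-\frac{\Delta}{2\sqrt{1+\mathcal E(r)}}\Big),\qquad \mathcal E(r)=\frac{\Delta^2}{\theta^2}-1 .$$

Thus $\mathcal E$ is the limiting squared tangent of the angle between $\hat\beta$ and $\beta^*$ in the $\Sigma$ inner product. The error increases from the Bayes error to $1/2$ as $\mathcal E$ runs from $0$ to $\infty$.

Cheng et al. use $b=\ln(n_1/n_0)$. By (1) and Lemma 2, their rule has limiting error at least $\mathcal R(r)$, with the same value and derivative at $r=1$. Consequently, our limit on the gain from imbalance, our examples in which downsampling wins, and our local threshold at $r=1$ apply to their rule too.

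### 3.2 The Attainable Pairs of Errors

**Theorem 3.** Let $K=1+1/\lambda$ and suppose $\Delta^2\le\max\{32,8/\lambda\}$. For every problem and every $r\ge1$,

$$\frac{\mathcal E(1)}{2K^2}\ \le\ \mathcal E(r)\ \le\ \max\Big\{1,\frac{K^2}2\Big\}\,\mathcal E(1).\tag{4}$$

Conversely, every pair $(E,E')$ of positive numbers with $E/(2K^2)\le E'\le\max\{1,K^2/2\}E$ is a limit of attainable pairs $(\mathcal E(1),\mathcal E(r))$.

The upper bound in (4) also holds whenever $\Delta\le4\lambda$, and the converse holds for every $\Delta$.

Theorem 3 is proved in Section 5.2. The condition $\Delta^2\le32$ covers all Bayes errors of at least $0.24\%$. Since $K^2\le2$ exactly when $\lambda\ge1+\sqrt2$, we obtain the following corollary.

**Corollary 4.** Let $\Delta\le4(1+\sqrt2)$. Then $\mathcal R(r)\le\mathcal R(1)$ for every problem and every $r\ge1$ if and only if $\lambda\ge1+\sqrt2$.

For illustration, take $\Delta^2=9$ and $\mathcal E(1)=1$, so that the downsampled error is $14.4\%$. The supremum of the error with all the data is $19.3\%$ at $\lambda=1$, which is the strong regularization used in [4]. At $\lambda=0.1$ it is $42.4\%$. No choice of threshold can recover these losses.

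The extremes require large $\gamma_0$ and $r$, but the effect is visible at moderate values. Take $H=\delta_{0.05}$, $G=9\delta_1$, $\gamma_0=40$ and $\lambda=0.1$. Formula (3) gives errors of $7.8\%$ at $r=1$, $9.6\%$ at $r=9$, and $11.8\%$ as $r\to\infty$.

The loss has a simple cause. Majority samples lower the effective penalty, so the classifier gives more weight to low-variance directions. The noise in the minority mean does not decrease, and the new weights amplify it.

## 4 Regularization Impact on the Phase Transition

### 4.1 The Exact Threshold at Finite Imbalance

Fix $1\le r<r'$ and define

$$\rho=\frac{1+r}{1+r'},\qquad c=\frac{1+1/r'}{1+1/r}=\frac{r}{r+1-\rho},\qquad s=\frac{r\Delta^2}{(1+r)^2}.\tag{5}$$

Note that $\rho<1/(2-\rho)\le c<1$.

**Theorem 5.** For any $\Delta>0$, we have $\mathcal R(r')\le\mathcal R(r)$ for every problem if and only if $\lambda\ge\Lambda(r,r',\Delta)$, where

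$$\Lambda(r,r',\Delta)=\max_{\rho\le a\le\sqrt\rho}\ \frac{(a-\rho)\Big[c-a+\sqrt{c(1-a)^2+(1-c)\,s\,(\rho-a^2)_+}\Big]}{a(1-\rho)(1-c)}.\tag{6}$$

Below this threshold, there is a counterexample with $H=\delta_\sigma$ and $G=\Delta^2\delta_1$.

Theorem 5 is proved in Section 5.3. The decisive example is thus a covariance with one spike, with the mean difference along the spike.

The threshold is nondecreasing in $\Delta$. At $s=0$ the maximum is attained at $a=\rho^{1/2}c^{1/4}$, which gives

$$\lim_{\Delta\to0}\Lambda(r,r',\Delta)=\frac{(c^{1/4}-\rho^{1/2})^2}{(1-\rho)(1-c^{1/2})}.$$

For $r=1$, this limit takes the following values.

| $r'$ | $\downarrow1$ | 3 | 9 | 99 | $\to\infty$ |
|---|---|---|---|---|---|
| threshold | $1/8$ | 0.42 | 0.85 | 1.74 | $1+\sqrt2$ |

### 4.2 Phase Transition of Regularized LDA

The phases in [4] are identified by the sign of the derivative of the error at $r=1$. We determine when this sign can be positive, at any ratio.

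**Theorem 6.** Let $r\ge1$ and $\Delta>0$, with $s$ as in (5). Then $\partial_r\mathcal R(r)\le0$ for every problem if and only if

$$\lambda\ge\Lambda_{\rm loc}(r,\Delta):=\max_{\kappa>0}\frac{\kappa\,[\,s+2(1+\kappa)-(1+\kappa)^2/r\,]}{2(1+\kappa+s)}.\tag{7}$$

Below this threshold, there are $H,G$ for which $\partial_r\mathcal R(r)$ takes both signs as $\gamma_0$ varies. Moreover, $\Lambda_{\rm loc}(r,\Delta)\ge(2r-1)^2/(8r)$, with equality in the limit $\Delta\to0$.

Theorem 6 is proved in Appendix A. For $\Delta^2=9$, the phase transition of [4] is absent for all covariances exactly when $\lambda\ge\Lambda_{\rm loc}(1,3)\approx0.27$. On the other hand, for every $\lambda$ and every $r\ge2\lambda+1$, additional majority samples increase the error in some problem.

One might try to avoid these thresholds by changing the penalty along with the sample size. This works only if the change depends on the problem. Write $\mathcal R(r;\lambda)$ to display the penalty.

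**Proposition 7.** Let $1\le r<r'$.

(a) If $\lambda<\Lambda(r,r',\Delta)$, then for every $\lambda'>0$ some problem has $\mathcal R(r';\lambda')>\mathcal R(r;\lambda)$.

(b) For any problem, let $\kappa$ be the effective penalty at $(r,\lambda)$. Then $\lambda'=\rho\lambda+(1-\rho)\kappa$ gives $\mathcal R(r';\lambda')<\mathcal R(r;\lambda)$.

The proof is in Appendix A. Part (b) matches effective penalties, an idea used for regression in [12].

## 5 Proofs of Theorems 3 and 5

### 5.1 Lemmas for the Proofs

Fix a problem and ratios $1\le r<r'$. A prime denotes evaluation at $r'$, so $\lambda<\kappa'<\kappa$. Define

$$v=\frac1{1+\kappa},\qquad m=\frac{1+\kappa'}{1+\kappa},\qquad T=\frac{m\kappa}{\kappa'},\qquad X=\frac{\Delta^2g_2}{g_1^2},\qquad N=\frac{\Delta^2w}{g_1^2}.$$

Formula (3), Cauchy–Schwarz and $u_\kappa\le v$ give

$$1+\mathcal E=\frac{X+DN}{1-D},\qquad X\ge1,\qquad N\ge\frac{X}{sv^2}.\tag{8}$$

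By (2), $D=(1-\lambda/\kappa)h_2/h_1$. Therefore

$$D\le\frac{\kappa-\lambda}{\kappa(1+\kappa)}\le\min\Big\{v,\frac1{1+4\lambda}\Big\},\tag{9}$$

where the last bound is equivalent to $(\kappa-2\lambda)^2+\lambda\ge0$. Since $u_{\kappa'}\ge u_\kappa/m$ on $(0,1]$, we also have

$$g_1'\ge g_1/m,\qquad h_2'\ge h_2/m^2.\tag{10}$$

The first lemma controls the signal measure.

**Lemma 8.** We have $X'\le X$ and $X-1\le T^2(X'-1)$. Moreover, $\bar x=g_1'/\Delta^2$ satisfies $0<\bar x\le1/(1+\kappa')$ and

$$g_1'/g_1\le\big(\kappa-(\kappa-\kappa')\bar x\big)/\kappa'.$$

The second lemma replaces the spectrum by a single atom. The replacement preserves both effective penalties, and it can only help the smaller sample and hurt the larger one.

**Lemma 9.** There are $a,j,q\in(0,1)$ with $aj=\rho$ and $a\le m$ such that

$$D\ge aq,\qquad D'\le jq,\qquad \frac1\kappa=(1-q)aZ,\qquad \frac1{\kappa'}=(1-\rho q)Z,$$

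where $Z=(1-j)/(\lambda(1-\rho))$.

With these parameters, set

$$\eta=\frac{\kappa'}{a\kappa}=\frac{1-q}{1-\rho q},\qquad M=\frac ma=\frac va+(1-v)\eta\ \ge1.\tag{11}$$

**Lemma 10.** We have $\mathcal E'\le\max\{1,\Omega\}\,\mathcal E$, where

$$\Omega=\frac{cM^2(1-aq)+sv^2(j/a-1)_+}{1-jq}.$$

Lemmas 8–10 are proved in Appendix B.

### 5.2 Proof of Theorem 3

We compare $r=1$ with $r'>1$. Then $c=1/(2-\rho)$ and $s=\Delta^2/4$.

**Upper bound.** Put $J=\max\{1,K^2-1\}$. We first note that

$$\min\Big\{\frac{\Delta^2}{16\lambda^2},\frac{\Delta^2}{8\lambda}\Big\}\le J.\tag{12}$$

This is immediate if $\Delta\le4\lambda$ or $\Delta^2\le8/\lambda$. If $\Delta^2\le32$, the average of the two terms is at most $1/\lambda^2+2/\lambda=K^2-1$.

Define the positive numbers

$$Y=\frac{(1-a)(1-j)}{1-\rho},\qquad W=\frac{(j-a)^2+(1-a)(1-j)(a+j+aj)}{1-\rho}.$$

Expanding and using $aj=\rho$ shows that $Y+W=1-\rho$. We bound the two terms of $(2-\rho)\Omega$ separately.

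By (11),

$$M-1=(1-v)\Big[\frac{1/a-1}{\kappa}-(1-\eta)\Big].$$

The bracket is nonnegative because $M\ge1$. Dropping the factor $1-v$ and using Lemma 9 gives

$$M\le\eta+(1-q)Y/\lambda\le\eta(1+Y/\lambda).$$

Also,

$$\eta^2\,\frac{1-aq}{1-jq}=\frac{1-q}{1-jq}\cdot\frac{1-q}{1-\rho q}\cdot\frac{1-aq}{1-\rho q}\le1.$$

Since $Y<1$, the first term satisfies

$$\frac{M^2(1-aq)}{1-jq}\le(1+Y/\lambda)^2\le1+JY.\tag{13}$$

The second term vanishes unless $j>a$. In that case it is at most

$$S=\frac{\Delta^2v^2(j-a)}{2a(1-q)}.$$

Use $v\le1/\kappa$, followed by $(j-a)(1-j)\le(1-a)^2/4\le(1-a)(1-\rho)/4$ and $2a\le a+j+aj$. This gives

$$S\le\frac{\Delta^2}{2\lambda^2}\,\frac{a(j-a)(1-j)^2}{(1-\rho)^2}\le\frac{\Delta^2}{16\lambda^2}W.$$

Alternatively, $v^2\le1/(4\kappa)$ and $j-a\le j(1-a)$ give

$$S\le\frac{\Delta^2}{8\lambda}\,\frac{(j-a)(1-j)}{1-\rho}\le\frac{\Delta^2}{8\lambda}W.$$

Thus $S\le JW$ by (12). Adding (13) and using $J\ge1$,

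$$\Omega\le\frac{1+J(1-\rho)}{2-\rho}\le\frac{1+J}2=\max\{1,K^2/2\}.$$

Lemma 10 now gives the upper bound.

**Lower bound.** From (8),

$$\mathcal E=\frac{X-1+D(1+N)}{1-D},\qquad \mathcal E'\ge X'-1+D'N'.$$

By (10), $w'D'=c\,wD\,h_2'/h_2\ge c\,wD/m^2$. Lemma 8 then gives

$$\frac{D(1+N)}{D'N'}\le\frac{m^2}c\Big[s\bar x^2+\Big(\frac{\kappa-(\kappa-\kappa')\bar x}{\kappa'}\Big)^2\Big]\le\frac1c\max\{T^2,1+sv^2\}.$$

In the last step, the bracket is convex in $\bar x$, so we evaluated it at $0$ and $1/(1+\kappa')$. Together with $X-1\le T^2(X'-1)$ and $1/c<2$, this yields

$$\mathcal E\le\frac{2\max\{T^2,1+sv^2\}}{1-D}\,\mathcal E'.$$

We have $T\le K(1-v)$ and $1-D\ge1-v$, so $T^2/(1-D)\le K^2$. By (9),

$$\frac{1+sv^2}{1-D}\le\Big(1+\frac s{(1+\lambda)^2}\Big)\Big(1+\frac1{4\lambda}\Big).$$

The right side is at most $K^2$ exactly when

$$s\le\frac{(1+\lambda)^2(7\lambda+4)}{\lambda(4\lambda+1)}.$$

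Our hypothesis $s\le\max\{8,2/\lambda\}$ implies this. Indeed, the numerator equals $8\lambda(4\lambda+1)+7\lambda(\lambda-1)^2+4$, and it is also at least $2(4\lambda+1)$. Hence $\mathcal E\le2K^2\mathcal E'$.

**Sharpness.** Suppose $G$ has one atom, so that $X=1$. Put $P(\kappa)=\Delta^2\gamma_0h_2(\kappa)/g_1(\kappa)^2$, and let $\kappa_1$ be the effective penalty at $r=1$. Then

$$\mathcal E(1)=\frac{D+2P(\kappa_1)}{1-D},\qquad \mathcal E(\infty):=\lim_{r\to\infty}\mathcal E(r)=P(\lambda).$$

Fix $E>0$ and let $\varepsilon\to0$ in the two families below. In both, (2) gives

$$\kappa_1-\lambda\ge\frac{\gamma_0}2\int\frac{\sigma\lambda}{\sigma+\lambda}\,dH\to\infty,$$

so $D\to0$ by (9).

- *Largest loss.* Take $G=\Delta^2\delta_1$, $H=\delta_\varepsilon$ and $\gamma_0=\Delta^2E/(2\varepsilon^2)$. Then
$$P(\kappa)=\frac E2\Big(\frac{1+\kappa}{\varepsilon+\kappa}\Big)^2,$$
so $(\mathcal E(1),\mathcal E(\infty))\to(E,\,K^2E/2)$.

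- *Largest gain.* Take $G=\Delta^2\delta_\varepsilon$, and define $\gamma_0$ and $H$ by $\gamma_0H=\frac12\Delta^2E\varepsilon^2\delta_1+\varepsilon^{-5}\delta_{\varepsilon^4}$. Uniformly in $\kappa\ge\lambda$,
$$P(\kappa)=\frac E2\Big(\frac{\varepsilon+\kappa}{1+\kappa}\Big)^2+O(\varepsilon),$$
so $(\mathcal E(1),\mathcal E(\infty))\to(E,\,E/(2K^2))$.

Continuity of $\mathcal E(r)$ in $r$ supplies all intermediate values. Neither family restricts $\Delta$. ∎

### 5.3 Proof of Theorem 5

**Reformulation of the threshold.** For $a\in(\rho,1)$, define

$$\kappa_0=\frac{\lambda(1-\rho)}{a-\rho},\qquad v_0=\frac1{1+\kappa_0},\qquad \Omega_0(a)=c\big(1+(1/a-1)v_0\big)^2+sv_0^2(\rho/a^2-1)_+.$$

The condition $\Omega_0(a)\le1$ is a quadratic inequality in $1+\kappa_0$. Solving it gives

$$\kappa_0\ge\frac{c-a+\sqrt{c(1-a)^2+(1-c)s(\rho-a^2)_+}}{a(1-c)}.$$

Equivalently, $\lambda$ is at least the expression maximized in (6). For $a\ge\sqrt\rho$, that expression is a positive constant times $\sqrt c+\rho-a-\rho\sqrt c/a$, which decreases on $[\sqrt\rho,1]$. Therefore

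$$\lambda\ge\Lambda\iff\Omega_0\le1\text{ on }(\rho,\sqrt\rho\,]\iff\Omega_0\le1\text{ on }(\rho,1).\tag{14}$$

**Sufficiency.** Let $\lambda\ge\Lambda$, take any problem, and obtain $a,j,q$ from Lemma 9. Then $a\in(\rho,1)$ and $\kappa=\kappa_0/(1-q)$, so $v\le v_0$.

Set $M_1=1+(1/a-1)v$. By (11) and $\rho<a$,

$$M_1-M=(1-v)\frac{q(1-\rho)}{1-\rho q}\ge(1-v)\frac{q(1-a)}{1-aq}.$$

Since $M_1+M\ge2$ and $M_1^2\ge1+2(1/a-1)v$, we obtain

$$\begin{aligned}M_1^2-M^2(1-aq)&=(M_1^2-M^2)(1-aq)+aqM_1^2\\&\ge2(1-v)q(1-a)+aq+2vq(1-a)\\&=q(2-a).\end{aligned}$$

Next, $c(2-a)\ge j$, because $c\ge1/(2-aj)$ and

$$2-a-j(2-aj)=(1-j)(2-a-aj)\ge0.$$

Hence $cM^2(1-aq)+jq\le cM_1^2$. As $j/a=\rho/a^2$, it follows that

$$(1-jq)\Omega+jq\le cM_1^2+sv^2(\rho/a^2-1)_+\le\Omega_0(a)\le1.$$

Thus $\Omega\le1$, and Lemma 10 gives $\mathcal E'\le\mathcal E$.

**Necessity.** For $t>0$, consider the problem

$$H=\delta_\sigma,\qquad G=\Delta^2\delta_1,\qquad\gamma_0=t/\sigma.\tag{15}$$

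Equation (2) becomes $(\kappa-\lambda)(\kappa+\sigma)=t\kappa/(1+r)$. Its positive root extends smoothly to $\sigma=0$. Furthermore,

$$D=\frac{t\sigma}{(1+r)(\sigma+\kappa)^2},\qquad\mathcal E=\frac D{1-D}\Big(1+\frac{w(1+\kappa)^2}{\Delta^2}\Big).$$

As $\sigma\to0$, the function $\Delta^2\mathcal E(r)/(t\sigma)$ therefore converges, together with its derivative in $r$, to

$$V(r,t)=\frac{\Delta^2/(1+r)+(1+1/r)(1+\kappa)^2}{\kappa^2},\qquad\kappa=\lambda+\frac t{1+r}.\tag{16}$$

In this limit, $a=\kappa'/\kappa$ ranges over $(\rho,1)$ as $t$ ranges over $(0,\infty)$, and $\kappa=\kappa_0$. Substitution gives

$$\frac{\kappa_0^2v_0^2}{1+1/r}\,\big[V(r',t)-V(r,t)\big]=c\big(1+(1/a-1)v_0\big)^2+sv_0^2(\rho/a^2-1)-1.$$

For $a\le\sqrt\rho$, the right side equals $\Omega_0(a)-1$. By (14),

$$\lambda<\Lambda(r,r',\Delta)\ \Longrightarrow\ V(r',t)>V(r,t)\text{ for some }t>0.\tag{17}$$

For this $t$ and small $\sigma>0$, problem (15) has $\mathcal R(r')>\mathcal R(r)$. ∎

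## 6 Conclusion and Discussion

Regularization protects LDA against imbalance in two different senses. At a given SNR, one fixed penalty ensures that the full sample is never worse than its balanced subsample. Ensuring that no additional majority sample hurts requires a penalty that grows at least linearly with the class ratio. Below either threshold, a covariance with one spike already breaks the guarantee.

Theorems 5 and 6 hold at every SNR. Some restriction on the SNR is necessary in Theorem 3, because (7) gives $\Lambda_{\rm loc}(1,\Delta)\sim\Delta/(6\sqrt3)$ as $\Delta\to\infty$. We have not optimized the constant 32. The set of attainable error pairs at larger SNR, or at one fixed finite ratio, remains to be described. All our results concern the proportional limit for Gaussian classes with a common covariance.

## Appendix A: Proofs for Section 4.2

**Proof of Theorem 6.** Let $\psi(\kappa)$ be the function maximized in (7). Differentiating (16), with $(1+r)\partial_r\kappa=-(\kappa-\lambda)$, gives

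$$r\kappa^2\,\partial_rV=-s-\frac{(1+\kappa)^2}r+2\Big(1-\frac\lambda\kappa\Big)(1+\kappa+s)=\frac{2(1+\kappa+s)}\kappa\,\big(\psi(\kappa)-\lambda\big).$$

Suppose $\lambda<\Lambda_{\rm loc}$. Since $\psi(\kappa)<\kappa$, a maximizer of $\psi$ exceeds $\lambda$. It therefore corresponds to some $t>0$, at which $\partial_rV>0$. For small $t$, the middle expression shows that $\partial_rV<0$. Hence, for one sufficiently small $\sigma$, the derivative of the error in (15) takes both signs as $\gamma_0$ varies.

Suppose $\lambda>\Lambda_{\rm loc}$. The threshold is continuous in $r$, since locally in $r$ the maximum can be restricted to a fixed compact interval of $\kappa$. Thus there is $\epsilon>0$ such that $V(\cdot,t)$ is nonincreasing on $[r,r+\epsilon]$ for all $t$. By (17), $\lambda\ge\Lambda(r,r',\Delta)$ for all $r'\in(r,r+\epsilon]$. Theorem 5 gives $\partial_r\mathcal R(r)\le0$ for every problem. The case $\lambda=\Lambda_{\rm loc}$ follows by continuity in $\lambda$ for each fixed problem.

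Finally, at $\kappa=r-1/2$,

$$\psi(\kappa)=\frac\kappa2\cdot\frac{s+(1+\kappa)\kappa/r}{s+1+\kappa}\ge\frac{\kappa^2}{2r}=\frac{(2r-1)^2}{8r}.$$

When $s=0$, the function $\psi$ is a concave quadratic whose maximum has exactly this value. ∎

**Proof of Proposition 7.** (a) The expression in (16) decreases in $\kappa$. Replacing $\lambda$ by $\lambda'\le\lambda$ at ratio $r'$ can therefore only increase $V(r',t)$, and the counterexample from (17) persists.

If $\lambda'>\lambda$, take $H=\delta_1$ and $G=\frac{\Delta^2}2(\delta_{1/2}+\delta_1)$, and let $\gamma_0\to0$. At any fixed ratio, $\mathcal E$ tends to $(\lambda/(2+3\lambda))^2$. This is strictly increasing in the penalty, so a small $\gamma_0$ gives a counterexample.

(b) We have $1-\lambda'/\kappa=\rho(1-\lambda/\kappa)$. By (2), the effective penalty is unchanged, and so are $g_1$ and $g_2$. In (3), $D$ is replaced by $\rho D$ and $wD$ by $c\,wD$. Both changes strictly increase $\theta$. ∎

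## Appendix B: Proofs of Lemmas

**Proof of Lemma 2.** Let $Q=\Sigma^{1/2}(\hat\Sigma+\lambda I)^{-1}\Sigma^{1/2}$ and $\mu=\Sigma^{-1/2}(\mu_0-\mu_1)$. We use the following known limits in probability:

$$\mu^\top Q\mu\to\frac\kappa\lambda g_1,\qquad\frac{\operatorname{tr}Q}p\to\frac\kappa\lambda h_1,\qquad\mu^\top Q^2\mu\to\frac{\kappa^2g_2}{\lambda^2(1-D)},\qquad\frac{\operatorname{tr}Q^2}p\to\frac{\kappa^2h_2}{\lambda^2(1-D)}.$$

They are the quantities $\Delta^2H_1$, $R_1$, $\Delta^2H_2$, $R_2$ of [15, Theorem 3.1]. See also [1, Proposition 1] and the two displays following it.

Write $\hat\mu_\ell=\mu_\ell+\Sigma^{1/2}z_\ell/\sqrt{n_\ell}$. The standard Gaussian vectors $z_0,z_1$ are independent of each other and of $Q$, and $\|Q\|\le1/\lambda$. Chebyshev's inequality conditional on $Q$ gives

$$\hat\beta^\top(\mu_0-\mu_1)\to\frac\kappa\lambda g_1,\qquad\|\hat\beta\|_\Sigma^2\to\frac{\kappa^2}{\lambda^2}\,\frac{g_2+\gamma_0(1+1/r)h_2}{1-D},$$

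$$\hat\beta^\top\Big(\hat\alpha-\frac{\mu_0+\mu_1}2\Big)\to\frac\kappa{2\lambda}\gamma_0(1-1/r)h_1.$$

Since $\gamma_0(1+1/r)h_2=wD$, both claims follow. ∎

**Proof of Lemma 8.** Take expectations under $G/\Delta^2$, and write $u=u_\kappa$ and $u'=u_{\kappa'}$. Set $U=u/\mathbb Eu$ and $U'=u'/\mathbb Eu'$.

The ratio $u/u'$ increases in $\sigma$. Hence the mean-zero function $U-U'$ is nonpositive to the left of some $\sigma_0$ and nonnegative to its right. Since $U+U'$ is increasing,

$$X-X'=\mathbb E\big[(U-U')\big(U+U'-(U+U')(\sigma_0)\big)\big]\ge0.$$

Next, $u=\varphi(u')$, where $\varphi(x)=\kappa'x/(\kappa-(\kappa-\kappa')x)$ is convex on $[0,1/(1+\kappa')]$. The mean $\bar x=\mathbb Eu'$ is positive and lies in this interval. Jensen's inequality gives $\mathbb Eu\ge\varphi(\bar x)$, which is the stated bound on $g_1'/g_1$.

Finally,

$$\frac{\varphi(x)}{\varphi(\bar x)}-1=\frac{\kappa}{\kappa-(\kappa-\kappa')x}\Big(\frac x{\bar x}-1\Big),$$

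and the first factor on the right is at most $T$ on this interval. Therefore

$$X-1=\frac{\operatorname{Var}u}{(\mathbb Eu)^2}\le\frac{\mathbb E(u-\varphi(\bar x))^2}{\varphi(\bar x)^2}\le T^2(X'-1).\qquad∎$$

**Proof of Lemma 9.** Put $a=h_1/h_1'$ and $d=1-\lambda/\kappa$, and let $j=d'/d\in(0,1)$. Equation (2) gives $aj=\rho$.

The number $a$ is a weighted average of the increasing function $u/u'=(\sigma+\kappa')/(\sigma+\kappa)$. It therefore equals the value of this function at some $\sigma_*\in(0,1]$. In particular, $a\le m<1$.

We use the identities

$$\frac{u'}u=\frac{\kappa}{\kappa'+(\kappa-\kappa')u},\qquad\frac u{u'}=\frac{\kappa'}{\kappa-(\kappa-\kappa')u'}.$$

Apply Jensen's inequality to the first under $u\,dH/h_1$, and to the second under $u'\,dH/h_1'$:

$$\frac1a\ge\frac{\kappa}{\kappa'+(\kappa-\kappa')h_2/h_1},\qquad a\ge\frac{\kappa'}{\kappa-(\kappa-\kappa')h_2'/h_1'}.$$

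Comparison with the identities at $\sigma_*$ gives $h_2/h_1\ge u(\sigma_*)$ and $h_2'/h_1'\le u'(\sigma_*)$. With $q=d\,u'(\sigma_*)\in(0,1)$, we conclude that $D\ge aq$ and $D'\le jq$.

Since $\kappa/\kappa'=(1-jd)/(1-d)$,

$$\frac1a-1=\big(1-u'(\sigma_*)\big)\Big(\frac\kappa{\kappa'}-1\Big)=\frac{(d-q)(1-j)}{1-d}.$$

This rearranges to $(1-d)(1-\rho)=a(1-j)(1-q)$, which is the formula for $1/\kappa$. Substituting it into $\lambda/\kappa'=1-j+j(1-d)$ gives the formula for $1/\kappa'$. ∎

**Proof of Lemma 10.** By (10), Lemma 9 and $w'/w=c/\rho$,

$$D'N'\le jq\,(c/\rho)\,m^2N=cM^2aqN.$$

Combining this with (8), Lemma 9 and $X'\le X$ gives

$$1+\mathcal E\ge\frac{X+aqN}{1-aq},\qquad1+\mathcal E'\le\frac{X+cM^2aqN}{1-jq}.$$

Let $L=\max\{1,\Omega\}$. It suffices to show that the linear form

$$F(X,N)=L\,\frac{X+aqN}{1-aq}-\frac{X+cM^2aqN}{1-jq}$$

is at least $L-1$. Its coefficient of $N$ is nonnegative, because $L\ge\Omega\ge cM^2(1-aq)/(1-jq)$. With $\omega=sv^2$, (8) therefore gives $F(X,N)\ge X\,F(1,1/\omega)$.

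Direct calculation shows that

$$F(1,1/\omega)-(L-1)=\frac{aq}{\omega(1-aq)}\Big[L(1+\omega)-\omega-\frac{cM^2(1-aq)+\omega(j/a-1)}{1-jq}\Big].$$

The bracket is at least $(L-1)\omega+L-\Omega\ge0$. Since $X\ge1$ and $L\ge1$, we obtain $F(X,N)\ge L-1$. ∎
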